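\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cs}{cs}

\begin{document}

\begin{frontmatter}

\title{Spurious Minima of Orthogonality Regularization in Convnets: An Aliasing Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard way to make a convolutional layer Parseval stable is to minimize the penalty $L_{\mathrm{orth}}$, which is the total energy of its aliasing errors. Achour, Malgouyres, and Mamalet observed that this tends to fail for square 2D layers, and left the reason open. We prove that a square layer in two or more dimensions has spurious local minima if and only if its kernel size exceeds its stride. This holds for real and complex kernels and any number of channels. The minima are explicit, attract gradient descent with positive probability, and have a lower frame bound that is zero for topological reasons. The proof uses a Walnut-type decomposition of the Hessian into blocks that do not depend on the kernel size. Finally, we show that rectangular layers are not safe in general: complex 3D layers with $C$ input channels have spurious minima even when their shape misses the square one by a small multiple of $\sqrt{C}$.
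\end{abstract}

\end{frontmatter}

\section{Introduction}

In frame theory, \textit{tightness} is the property of a linear transform to preserve energy up to a constant. For a convolutional layer, which is a filterbank with short filters, tightness with constant one is known as \textit{Parseval stability} or \textit{orthogonal convolution}. It keeps gradients from exploding or vanishing and controls the Lipschitz constant of a network. Wang et al.~\cite{wang} and Qi et al.~\cite{qi} proposed to promote it with a penalty, now called $L_{\mathrm{orth}}$, that measures the squared Frobenius distance of the frame operator from the identity. Gradient descent on the same function underlies the recent convolutional Newton--Schulz iteration~\cite{boissin}. The penalty is a non-convex quartic polynomial, so these methods depend on whether it has \textit{spurious} local minima, i.e., local minima that are not global.

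There are good reasons to expect that it has none. Benedetto and Fickus~\cite{bf} proved this for the frame potential of finite frames, and their theorem extends to filterbanks on finite abelian groups when the filters have unrestricted support~\cite{fjko,jo}. For a single complex 1D filter with a short kernel, it follows from the theorem of Legat, Yuan, and Parrilo on univariate sums of squares~\cite{lyp}. More general sum-of-squares problems can have spurious minima~\cite{bsvz}, but in those examples the target is chosen to fit the minimizer, whereas ours is always the identity. Li et al.~\cite{li} showed that the set of orthogonal convolutions is disconnected, which is a statement about global minimizers only.

The landscape of $L_{\mathrm{orth}}$ itself was explored numerically by Achour, Malgouyres, and Mamalet~\cite{achour}. For 2D layers with $C$ input channels, $M$ output channels, and stride $d$, their optimization succeeded for $M\neq Cd^2$. In the \textit{square} case $M=Cd^2$ it mostly ended with singular values close to zero, although orthogonal layers exist. They left the explanation as an open question. The square case is not exotic: it contains every layer with stride one that keeps the number of channels.

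We answer this question with a decomposition that resembles the aliasing analysis of Haider et al.~\cite{haider}. Their argument has two ingredients. A stride splits the frame operator into bands, the \textit{aliasing terms} of its Walnut representation. These terms are trigonometric polynomials of bounded degree, so that conditions verified at one small size hold for all sizes. Similar bands appear in the Hessian of the penalty, where the spacing of the non-zero kernel entries plays the role of the stride. It turns out that the $3\times3$ kernel
\begin{equation}\label{eq:example}
\frac{1}{\sqrt5}\begin{pmatrix}1&0&1\\0&0&0\\1&0&-1\end{pmatrix}
\end{equation}
is a spurious local minimizer, and that it has a counterpart in every square architecture of dimension at least two whose kernel size exceeds its stride. The remaining square architectures have no spurious minima.

The experiments in~\cite{achour} also suggest that any rectangular shape removes the problem. We show that this is false for complex 3D layers. Because the aliasing errors have bounded degree, small errors remain small far into the complex domain, and there they define an integer that no descent path can change. To our knowledge, these are the first proofs that $L_{\mathrm{orth}}$ has spurious minima.\\

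Section~\ref{sec:basics} fixes the setting and writes the penalty in terms of aliasing. Section~\ref{sec:square} decomposes the Hessian, classifies the square architectures, and draws the consequences for training. Section~\ref{sec:rect} treats rectangular layers, and Section~\ref{sec:end} discusses what remains open.

\section{Filterbanks and the Orthogonality Penalty}\label{sec:basics}

\subsection{Basics and notation}

We write $\TT$ for the unit circle and integrate functions on $\TT^D$ against the normalized Haar measure. The operator, Frobenius, and trace norms of a matrix are $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$, and $\Vert\cdot\Vert_1$. For a matrix-valued function we set $\Vert F\Vert_2^2=\int\Vert F\Vert_F^2$. The space $\PP_n$ consists of the complex polynomials in $z_1,\dots,z_D$ of degree at most $n$ in each variable.

\subsection{Strided convolution and polyphase matrices}

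A layer in dimension $D$ with kernel size $L_K$ and stride $d$ is given by real or complex filters $w_{i,j}$, $1\le i\le C$, $1\le j\le M$, supported in $\{0,\dots,L_K-1\}^D$. It acts on $\ell^2(\ZZ^D)^C$ by
\[
\Theta x=\Big(\sum_{i=1}^C(x_i\ast w_{i,j})\!\downarrow_d\Big)_{j=1}^M,
\]
and its frame operator is $S=\Theta^*\Theta$. Throughout, we put
\[
N=Cd^D,\qquad n=\lceil L_K/d\rceil-1,
\]
and call the layer \textit{square} if $M=N$. The operator $\Theta$ is unitarily equivalent to multiplication by the $M\times N$ \textit{polyphase matrix}~\cite{vaid}
\[
W(z)[j,(i,\rho)]=\sum_{a\in\ZZ^D}w_{i,j}[da+\rho]\,z^a,\qquad\rho\in\{0,\dots,d-1\}^D.
\]
The optimal frame bounds $A,B$ are therefore the extreme eigenvalues of $W^*W$ over $\TT^D$. The layer is a frame if $A>0$, and Parseval stable if $W^*W=I_N$.

We identify a layer with $W$. The layers of a given architecture then form a real-linear subspace $\mathcal{A}\subseteq\PP_n^{M\times N}$. We list the $C$ columns with $\rho=0$ first. These may contain all monomials of $\PP_n$, and if $d$ divides $L_K$ then so may all other columns. If $L_K\ge d$, then $\mathcal{A}$ contains all constant real matrices.

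\subsection{The penalty as aliasing energy}

\begin{definition}
The orthogonality penalty is $\LL(W)=\Vert W^*W-I_N\Vert_2^2$ if $M\ge N$, and $\LL(W)=\LL(W^\top)$ if $M<N$.
\end{definition}

By Parseval's identity, this is the function $L_{\mathrm{orth}}$ of~\cite{wang,achour}, up to an additive constant that depends on the convention. Its sublevel sets are bounded, and its minimum on $\mathcal{A}$ is zero if $L_K\ge d$.

To see the link to aliasing, let $\hat w(z)[j,i]=\sum_aw_{i,j}[a]z^a$. For every vector $\gamma$ of $d$-th roots of unity, the corresponding aliasing term is $G_\gamma(z)=d^{-D}\hat w(z)^*\hat w(\gamma z)$. The alias component matrix $d^{-D/2}(\hat w(\gamma z))_\gamma$ equals $W(z_1^d,\dots,z_D^d)$ times a unitary matrix. Comparing Gram matrices gives, for $M\geq N$,
\begin{equation}
\LL(W)=d^D\Big(\Vert G_{\mathbf 1}-I_C\Vert_2^2+\sum_{\gamma\ne\mathbf 1}\Vert G_\gamma\Vert_2^2\Big).
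\end{equation}
Thus $\LL$ is the least-squares form of the tightness conditions in~\cite{haider}.

\section{Square Layers}\label{sec:square}

\subsection{A Walnut representation for the Hessian}

Let $M=N$ and $E=W^*W-I_N$. Expanding the square gives
\[
\LL(W+V)=\LL(W)+4\operatorname{Re}\langle WE,V\rangle+Q_W(V)+O(\Vert V\Vert_2^3),
\]
where $Q_W(V)=\Vert W^*V+V^*W\Vert_2^2+2\langle E,V^*V\rangle$. For diagonal $W$, this form splits into scalar problems.

\begin{lemma}\label{lem:split}
Let $W=\diag(f_1,\dots,f_N)$. The following holds.
\begin{enumerate}[(i)]
\item $Q_W(V)=\sum_{i,l}Q_{f_i,f_l}(V_{il},V_{li})$, where, with $\tau=|f|^2+|g|^2-1$ and $h=fg$,
\[
Q_{f,g}(u,v)=\int\tau\,(|u|^2+|v|^2)+2\operatorname{Re}\int\bar h\,uv .
\]
\item Assume that $\tau$ and $h$ have real coefficients, and define $T[a,b]=\tau[a-b]$ and $H[a,b]=h[a+b]$ for $a,b\in\{0,\dots,n\}^D$. Then $Q_{f,g}\ge0$ on $\PP_n^2$ if and only if $T\pm H\succeq0$. In this case, with
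\[
\kappa=\dim\ker(T+H)+\dim\ker(T-H),
\]
the null space of $Q_{f,g}$ has real dimension $2\kappa$, and that of its restriction to $u=v$ has real dimension $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point $(i)$ follows from $(W^*V+V^*W)_{il}=\bar f_iV_{il}+\bar V_{li}f_l$ and $\langle E,V^*V\rangle=\sum_{i,l}\int(|f_l|^2-1)|V_{il}|^2$. For $(ii)$, we identify $u,v$ with their coefficient vectors and write
\[
2Q_{f,g}(u,v)=(\bar u+v)^*(T+H)(\bar u+v)+(\bar u-v)^*(T-H)(\bar u-v).\qedhere
\]
\end{proof}

The matrices $T$ and $H$ grow with the kernel. If the filters are supported on multiples of $n$, however, then $T$ and $H$ have the band structure that a stride $n$ produces in a frame operator. For $n\ge1$ we abbreviate $x_1=z_1^n$ and $x_2=z_2^n$.

\begin{proposition}[Walnut representation of the Hessian]\label{prop:walnut}
Let $D=2$ and let $f,g$ in Lemma~\ref{lem:split}(ii) be linear combinations of $1,x_1x_2,x_1,x_2$. Let $T_c,H_c$ be the $4\times4$ submatrices of $T,H$ for these monomials, and let $\tau_{rs},h_{rs}$ be the coefficients of $x_1^rx_2^s$ in $\tau,h$. Then, up to a permutation of the indices,
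\begin{align*}
T&=T_c\oplus\Big(I\otimes\begin{pmatrix}\tau_{00}&\tau_{01}\\\tau_{01}&\tau_{00}\end{pmatrix}\Big)\oplus\Big(I\otimes\begin{pmatrix}\tau_{00}&\tau_{10}\\\tau_{10}&\tau_{00}\end{pmatrix}\Big)\oplus\tau_{00}(I\otimes I),\\
H&=H_c\oplus\Big(\mathbf R\otimes\begin{pmatrix}h_{10}&h_{11}\\h_{11}&h_{12}\end{pmatrix}\Big)\oplus\Big(\mathbf R\otimes\begin{pmatrix}h_{01}&h_{11}\\h_{11}&h_{21}\end{pmatrix}\Big)\oplus h_{11}(\mathbf R\otimes\mathbf R),
\end{align*}
where $I$ and $\mathbf R$ are the identity and the reversal matrix of size $n-1$. For $D>2$, the only change is that there are further copies of $T$, on which $H$ vanishes.
\end{proposition}

\begin{proof}
We have $T[a,b]=0$ unless $a\equiv b$, and $H[a,b]=0$ unless $a\equiv-b$ modulo $n$. Hence, a coordinate $0<a_i<n$ is coupled only to $b_i=a_i$ by $T$, and only to $b_i=n-a_i$ by $H$. The four summands belong to the corners, the two pairs of opposite edges, and the interior of $\{0,\dots,n\}^2$. For $i>2$, the couplings require $b_i=a_i$ in $T$ and $a_i=b_i=0$ in $H$.
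\end{proof}

Since $\mathbf R$ has eigenvalues $\pm1$, positivity for all kernel sizes is decided by the same four small blocks.

\subsection{The Barker kernel}

Our building block is an upsampled and rescaled $2\times2$ Barker array~\cite{barker},
\[
p(x_1,x_2)=\tfrac1{\sqrt5}(1+x_1+x_2-x_1x_2).
\]
It satisfies
\begin{equation}\label{eq:barker}
5(|p|^2-1)=-1+x_1\bar x_2+\bar x_1x_2-x_1x_2-\bar x_1\bar x_2 .
\end{equation}
Thus $\int(|p|^2-1)^2=1/5$. Multiplying \eqref{eq:barker} by $p$, we find that the coefficients of $1,x_1,x_2,x_1x_2$ all cancel. No other monomial in $x_1^{\pm1},x_2^{\pm1}$ lies in $\PP_n$, and therefore
\begin{equation}\label{eq:crit}
(|p|^2-1)p\perp\PP_n .
\end{equation}
Both properties are shared by all modulations of $p$. For $\omega\in\TT$ we write $p_\omega=p(\omega x_1,x_2)$.

\begin{lemma}\label{lem:pairs}
Let $f,g\in\{1\}\cup\{p_\omega:\omega\in\TT\}$. Then $Q_{f,g}\ge0$, and its null spaces have the dimensions given in Lemma~\ref{lem:split}(ii) with $\kappa=1$ if $f=g=1$, $\kappa=2$ if $f\ne g$, and $\kappa=3$ if $f=g\ne1$.
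\end{lemma}

\begin{proof}
A rotation of $z_1$ preserves $\PP_n$ and all integrals, so we may modulate $f$ and $g$ simultaneously. In each case below $T$ is positive definite, so it suffices to consider $D=2$. If $f=g=1$, then $T$ is the identity and $H$ is a projection of rank one, which gives $\kappa=1$.

Next, let $f=p_{\bar\omega}$ and $g=p_\omega$ with $\omega=e^{i\phi}$, $0\le\phi<\pi$. Put $t=2\cos\phi\in(-2,2]$, so that $t=2$ exactly if $f=g$. We compute
\begin{align*}
5\tau&=3+t(x_1\bar x_2+\bar x_1x_2-x_1x_2-\bar x_1\bar x_2),\\
5h&=(1+x_2)^2+tx_1(1-x_2^2)+x_1^2(1-x_2)^2 .
\end{align*}
On the last three summands of Prop.~\ref{prop:walnut} we have $5T=3I$ and $\Vert5H\Vert\le2$, so $T\pm H\succ0$ there. In the order $1,x_1x_2,x_1,x_2$, the corner blocks are
\[
5T_c=\begin{pmatrix}3&-t&0&0\\-t&3&0&0\\0&0&3&t\\0&0&t&3\end{pmatrix},\qquad
5H_c=\begin{pmatrix}1&0&t&2\\0&1&-2&-t\\t&-2&1&0\\2&-t&0&1\end{pmatrix}.
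\]
They have common eigenvectors, with the following eigenvalues.
\[
\begin{array}{c|cccc}
&(1,-1,1,1)&(1,1,-1,1)&(1,-1,-1,-1)&(1,1,1,-1)\\\hline
5T_c&3+t&3-t&3+t&3-t\\
5H_c&3+t&3-t&-1-t&t-1
\end{array}
\]
Hence $T_c\pm H_c\succeq0$. The first two vectors always contribute to $\kappa$, the third never does, and the fourth does exactly if $t=2$.

Finally, let $f=p$ and $g=1$, so that $\tau=|p|^2$ and $h=p$. On the last three summands, $T=\frac45I$ and $\Vert H\Vert\le\frac{1+\sqrt5}{2\sqrt5}<\frac45$. The corner blocks are
\[
5T_c=\begin{pmatrix}4&-1&0&0\\-1&4&0&0\\0&0&4&1\\0&0&1&4\end{pmatrix},\qquad
\sqrt5H_c=\begin{pmatrix}1&-1&1&1\\-1&0&0&0\\1&0&0&-1\\1&0&-1&0\end{pmatrix}.
\]
The matrix $T_c^{-1}H_c$ exchanges $(1,0,0,0)$ and $(1,-1,1,1)/\sqrt5$, which gives the eigenvalues $\pm1$. The vector $(0,0,1,-1)$ has eigenvalue $\sqrt5/3$. Since $\det(T_c^{-1}H_c)=1/9$, the last eigenvalue is $-1/(3\sqrt5)$. It follows that $T_c\pm H_c\succeq0$ and $\kappa=2$.
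\end{proof}

\subsection{Classification of square architectures}

Let $\mathbf T$ be the cyclic shift on $\CC^j$. We define the real layers
\begin{equation}
W_j=\tfrac1{\sqrt5}\big((1+x_2)I_j+x_1(1-x_2)\mathbf T\big)\oplus I_{N-j}.
\end{equation}
For $N=j=1$ and $L_K=3$ this is \eqref{eq:example}. We can now state our first main result.

\begin{theorem}\label{thm:square}
Consider a square architecture in dimension $D\ge2$ with real or complex kernels. The following holds.
\begin{enumerate}[(i)]
\item If $L_K\le d$, then every local minimum of $\LL$ is global.
\item If $L_K>d$, then $W_j$ is a spurious local minimizer with $\LL(W_j)=j/5$ for every $1\le j\le C$. If in addition $d$ divides $L_K$, this holds for every $1\le j\le N$.
\item All layers in a neighborhood of $W_j$ have lower frame bound $A=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In $(i)$, the matrix $W$ is constant, with $CL_K^D$ free columns and zeros elsewhere. Up to a constant, $\LL=\sum_i(\sigma_i^2-1)^2$, where the $\sigma_i$ are the singular values of the free part. Moving any $\sigma_i\ne1$ towards one decreases $\LL$.

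To prove $(ii)$, note that $W_j\in\mathcal A$ and $\min_{\mathcal A}\LL=0$. It suffices to show that $W_j$ is a local minimizer on the larger space $\PP_n^{N\times N}$. There, $\LL$ is invariant under constant unitary factors on both sides. By diagonalizing $\mathbf T$, we may replace $W_j$ with
\[
W=\diag(f_1,\dots,f_N)=\diag(p_{\omega_1},\dots,p_{\omega_j},1,\dots,1),
\]
where the $\omega_i$ are the distinct $j$-th roots of unity. Lemmas~\ref{lem:split} and~\ref{lem:pairs} give $Q_W\ge0$. It remains to control the null space $\mathcal K$ of $Q_W$. For unitary $U,U'$ and $\lambda,\lambda'\in\TT^j$, let
\[
\Psi(U,U',\lambda,\lambda')=U\Big(\diag\big(p(\lambda_ix_1,\lambda_i'x_2)\big)_{i=1}^j\oplus I_{N-j}\Big)U'.
\]
By \eqref{eq:crit}, every point in the image of $\Psi$ is critical with value $j/5$. So the range of the differential of $\Psi$ at $(I,I,\omega,\mathbf 1)$ lies in $\mathcal K$.

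This range is all of $\mathcal K$. Indeed, for $i<l$ and $\xi,\eta\in\CC$, varying $U$ and $U'$ produces the matrix $V$ whose only non-zero entries are
\[
V_{il}=\xi f_l+\eta f_i,\qquad V_{li}=-\bar\xi f_i-\bar\eta f_l .
\]
These matrices form a space of real dimension four if $f_i\ne f_l$, and two if $f_i=f_l=1$. In a diagonal position with entry $f$, we obtain the imaginary multiples of $f$, $z_1\partial_1f$, and $z_2\partial_2f$. They span three real dimensions if $f\ne1$, and one otherwise. In every case, this is the dimension found in Lemma~\ref{lem:pairs}.

Consequently, the image of $\Psi$ contains a submanifold $\mathcal M$ through $W$ with tangent space $\mathcal K$. By the inverse function theorem, every $X$ near $W$ has the form $X=W'+V$ with $W'\in\mathcal M$ near $W$ and a small $V\perp\mathcal K$. Near $W$, the Hessian is uniformly positive definite on $\mathcal K^\perp$. Taylor's formula at $W'$ yields a $c>0$ with
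\begin{equation}\label{eq:growth}
\LL(X)\ge\tfrac j5+c\Vert V\Vert_2^2\ge\tfrac j5+c\operatorname{dist}(X,\operatorname{im}\Psi)^2 .
\end{equation}

For $(iii)$, we fix $z_3=\dots=z_D=1$. At $z_2=1$, the determinant of $W_j$ is a non-zero constant. At $z_2=e^{i\pi/n}$, it is a non-zero multiple of $z_1^{nj}$. For every $X$ close to $W_j$, the loop $z_1\mapsto\det X$ therefore has winding numbers $0$ and $nj$ at these two values of $z_2$. So $\det X$ vanishes somewhere in between.
\end{proof}

This matches the failures reported in~\cite{achour}. The layer $W_1$ is exactly orthogonal on all but one polyphase component, and yet no small perturbation turns it into a frame. On periodic signals of side length $L$, the polyphase matrix is sampled on a grid of mesh $O(1/L)$, so every nearby layer has a singular value of size $O(1/L)$.

The construction depends on the square shape. If we append a zero row to $W_j$ and perturb its first entry by a constant $\varepsilon$, then $\LL$ changes by $-\frac25\varepsilon^2+\varepsilon^4$. One spare output channel turns these minima into saddle points.

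\subsection{Consequences for training}

\begin{corollary}\label{cor:train}
Consider a square architecture with $D\ge2$ and $L_K>d$.
\begin{enumerate}[(i)]
\item For Gaussian initialization and every sufficiently small step size, gradient descent on $\LL$ converges with positive probability to a layer with $\LL=1/5$ and $A=0$.
\item For every continuous task loss $\mathcal E$ on $\mathcal A$ and all sufficiently large weights $\lambda$, the objective $\mathcal E+\lambda\LL$ has a local minimizer with $A=0$.
\item If $d$ divides $L_K$, then the frame potential $\Vert W^*W\Vert_2^2$ has a spurious local minimizer among the layers whose rows all have norm one.
\end{enumerate}
\end{corollary}

\begin{proof}
For $(i)$ we use a standard argument~\cite{absil}. On a small ball around $W_1$ in $\mathcal A$, the polynomial $f=\LL-1/5$ is non-negative and satisfies the {\L}ojasiewicz inequality $\Vert\nabla f\Vert\ge cf^{\vartheta}$ for some $c>0$ and $0<\vartheta<1$. A small gradient step $X\mapsto X'$ in this ball has $f(X)-f(X')\ge\frac12\Vert\nabla f(X)\Vert\Vert X-X'\Vert_2$. By concavity,
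\[
f(X)^{1-\vartheta}-f(X')^{1-\vartheta}\ge\tfrac12c(1-\vartheta)\Vert X-X'\Vert_2 .
\]
Summing these inequalities shows that every trajectory starting close enough to $W_1$ stays in the ball and converges. Its limit is critical, so $f=0$ there, and $A=0$ by Theorem~\ref{thm:square}$(iii)$.

For $(ii)$, let $j=1$. Then $\operatorname{im}\Psi$ is the orbit of $W_1$ under a compact group of isometries that preserve $\LL$ and $A$. Hence, for a small $\delta>0$, both \eqref{eq:growth} and $A=0$ hold on its closed $\delta$-neighborhood. We minimize $\mathcal E+\lambda\LL$ over the intersection of this neighborhood with $\mathcal A$. Once $\lambda c\delta^2$ exceeds the oscillation of $\mathcal E$ on this set, the minimum is attained at a distance less than $\delta$.

For $(iii)$, note that $\Vert W^*W\Vert_2^2=\LL(W)+2\Vert W\Vert_2^2-N$. All rows of $W_N$ have squared norm $4/5$. By homogeneity, $\sqrt{5/4}\,W_N$ is a constrained local minimizer. Its potential is $5N/4$, while that of $I_N$ is $N$.
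\end{proof}

By $(ii)$, raising the regularization weight does not remove the problem. By $(iii)$, the Benedetto--Fickus theorem for filterbanks~\cite{fjko,jo} fails once the kernel size is restricted. For a depthwise layer with stride one, the $C$ kernels evolve independently, so by $(i)$ the probability of reaching Parseval stability decays exponentially in $C$.

\section{Rectangular Layers}\label{sec:rect}

From now on, $D=3$, $n\geq1$, and the kernels are complex. The letter $c$ denotes positive absolute constants that may change from line to line.

A square layer that is a frame has a topological degree, and this degree vanishes for Parseval stable layers. The latter is an instance of the no-go theorems for compactly supported Wannier functions~\cite{dubail,read}. For $q=M-N\ge2$, topology alone gives no obstruction: the injective $M\times N$ matrices form a $2q$-connected space, so all maps from $\TT^3$ into it are homotopic. We show that a short kernel restores the obstruction.

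\subsection{A real-valued degree}

For a smooth function $F$ with injective $M\times N$ values, we set
\[
U=F(F^*F)^{-1/2},\quad\Pi=UU^*,\quad\alpha=U^*\dd U,\quad\theta=(I-\Pi)\,\dd F\,(F^*F)^{-1/2}.
\]
Here $\Pi$ is the orthogonal projection onto $\ran F$, and $\dd\Pi=\theta U^*+U\theta^*$. Since $\dd\alpha+\alpha\wedge\alpha=\theta^*\wedge\theta$, the Chern--Simons form~\cite{cs} satisfies
\begin{equation}\label{eq:cs}
\cs(F)=\tfrac1{8\pi^2}\tr\big(\alpha\wedge\dd\alpha+\tfrac23\alpha^3\big),\qquad
\dd\cs(F)=\tfrac1{8\pi^2}\tr\big((\theta^*\wedge\theta)^2\big).
\end{equation}
If $F$ is square, or more generally has constant range (which we identify with $\CC^N$), then
\[
\int_{\TT^3}\cs(F)=-\tfrac1{24\pi^2}\int_{\TT^3}\tr\big((F^{-1}\dd F)^3\big)=:\deg F .
\]
We use the following standard facts. The degree is an integer and a homotopy invariant. It is additive under products and direct sums, and zero for triangular $F$. For maps into $SU(2)\cong S^3$, it is the Brouwer degree up to sign.

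\begin{lemma}\label{lem:near}
There is an absolute $\delta_0>0$ with the following property. If $\Pi_0$ is a constant orthogonal projection and $\Vert\Pi-\Pi_0\Vert_F+\Vert\dd\Pi\Vert_F\le\delta\le\delta_0$ on $\TT^3$, then $\Pi_0F$ is injective and
\[
\Big|\int_{\TT^3}\cs(F)-\deg(\Pi_0F)\Big|\le c\delta^4 .
\]
\end{lemma}

\begin{proof}
The range of $F$ is the graph of $Z=(I-\Pi_0)\Pi(\Pi_0\Pi\Pi_0)^{-1}$ over $\ran\Pi_0$, and $\Vert Z\Vert_F+\Vert\dd Z\Vert_F\le c\delta$. The homotopy $(I+tZ)\Pi_0F$, $0\le t\le1$, joins $\Pi_0F$ to $F$. On $\TT^3\times[0,1]$ it has $\Vert\theta\Vert_F\le\Vert\dd(tZ)\Vert_F\le c\delta$. The claim follows from \eqref{eq:cs} and Stokes' theorem.
\end{proof}

\subsection{An index for layers with little aliasing}

The range of a nearly Parseval layer need not be nearly constant on $\TT^3$. We will see that it is so on most of the dilated tori $\TT_y=\{z:|z_i|=e^{y_i}\}$ in a large region, and that most of these tori agree on the degree. The important feature of the next statement is that its threshold does not depend on $N$.

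\begin{proposition}\label{prop:index}
There is an absolute constant $K$ such that the following holds with $\varepsilon_{n,q}=\exp(-Kn^3(q^2+1))$. For all $N\geq 1$ and $q\geq0$, there is a continuous function
\[
\iota:\{W\in\PP_n^{(N+q)\times N}:\LL(W)\le\varepsilon_{n,q}\}\to\ZZ
\]
such that
\begin{enumerate}[(i)]
\item $\iota(W)=\deg W$ if the last $q$ rows of $W$ vanish,
\item $\iota(W)=0$ if $\LL(W)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Omega_r$ be the union of the tori $\TT_y$ with $y\in[-r,r]^3$. We take derivatives and volumes in the flat coordinates $\zeta_i=\log z_i$. We call $R\ge1$ \textit{admissible} if $(2n+1)^3e^{18nR}\LL(W)\le1/4$, and fix such an $R$.

\textit{Step 1: Analytic continuation.}
Put $W^\sharp(z)=W(1/\bar z)^*$. The Laurent polynomial $E=W^\sharp W-I$ has exponents in $[-n,n]^3$, and the squared Frobenius norms of its coefficients sum to $\LL(W)$. By Cauchy--Schwarz, $\Vert E\Vert\le1/2$ on $\Omega_{3R}$. In particular, $W$ is injective there and $\Vert W\Vert^2\le3/2$ on $\TT^3$. The maximum principle in each variable gives $\Vert W\Vert^2,\Vert W^\sharp\Vert^2\le\frac32e^{18nR}$ on $\Omega_{3R}$. Hence,
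\[
P=I-W(I+E)^{-1}W^\sharp
\]
is an idempotent of rank $q$ with kernel $\ran W$. It is holomorphic near $\Omega_{3R}$ and satisfies $\Vert P\Vert\le e^{20nR}$ on $\Omega_{3R}$. Its exterior power $\Phi=\Lambda^qP$ is an idempotent of rank one. Its three norms therefore coincide, and
\begin{equation}\label{eq:v}
0\le v:=\log\Vert\Phi\Vert^2\le40qnR\quad\text{on }\Omega_{3R}.
\end{equation}

Locally, $\Phi=\varphi\psi$ with a holomorphic column $\varphi$ and the functional $\psi:u_1\wedge\dots\wedge u_q\mapsto\det(W,u_1,\dots,u_q)$. Thus $v=\log\Vert\varphi\Vert^2+\log\det(W^*W)$. The first term is plurisubharmonic. The Levi form of the second is $\xi\mapsto\Vert\theta(\xi)\Vert_F^2$, where $\theta$ is the $(1,0)$-form associated with $F=W$. We obtain
\begin{equation}\label{eq:levi}
\Vert\theta(\xi)\Vert_F^2\le\sum_{j,k}\partial_j\bar\partial_kv\;\xi_j\bar\xi_k,\qquad\xi\in\CC^3 .
\end{equation}

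\textit{Step 2: The real-valued degree is nearly constant.}
Let $\nu(y)=\int_{\TT_y}\cs(W)$ and let $\bar\nu_R$ be its mean over $[-R,R]^3$. Put $\omega=i\partial\bar\partial v$ and $\beta=i\sum_j\dd\zeta_j\wedge\dd\bar\zeta_j$. At a given point, we choose unitary coordinates in which the Levi form of $v$ is diagonal, with entries $\lambda_j\ge0$. By \eqref{eq:levi}, the components of $\theta$ satisfy $\Vert\theta_j\Vert_F^2\le\lambda_j$. Each coefficient of $\tr((\theta^*\wedge\theta)^2)$ is a signed sum of terms $\tr(\theta_l^*\theta_j\theta_m^*\theta_k)$ with $j\ne k$ and $l\ne m$. So it is bounded by $c\sum_{j<k}\lambda_j\lambda_k$, which is a multiple of the density of $\omega^2\wedge\beta$. By \eqref{eq:cs} and Stokes' theorem,
\[
\int_{[-R,R]^3}|\nabla\nu|\,\dd y\le c\int_{\Omega_R}\omega^2\wedge\beta .
\]

We estimate the right side as in the Chern--Levine--Nirenberg inequality~\cite{cln}. For $r\in\{R,2R\}$, choose a cutoff $\chi(y)\geq0$ that equals one on $\Omega_r$, is supported in $\Omega_{r+R}$, and satisfies $i\partial\bar\partial\chi\le cR^{-2}\beta$. For $j=1,2$, integration by parts and \eqref{eq:v} give
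\begin{align*}
\int_{\Omega_r}\omega^j\wedge\beta^{3-j}
&\le\int v\;i\partial\bar\partial\chi\wedge\omega^{j-1}\wedge\beta^{3-j}\\
&\le\frac{cqn}R\int_{\Omega_{r+R}}\omega^{j-1}\wedge\beta^{4-j}.
\end{align*}
Applying this twice yields $\int_{\Omega_R}\omega^2\wedge\beta\le c(qn)^2R$. The Poincar\'e inequality on the cube now shows that
\begin{equation}\label{eq:osc}
\frac1{(2R)^3}\int_{[-R,R]^3}|\nu-\bar\nu_R|\,\dd y\le\frac{c(qn)^2}R .
\end{equation}

\textit{Step 3: It is mostly close to an integer.}
We expand $\Phi=\sum_{a\in\ZZ^3}\Phi_az^a$ and consider the logarithm of the maximal term,
\[
m(y)=\max_a\big(\log\Vert\Phi_a\Vert_1+a\cdot y\big).
\]
On $[-3R,3R]^3$ this is a convex, piecewise affine function with integer slopes. Since $\tr\Phi=1$, we have $\Vert\Phi_0\Vert_1\ge1$ and thus $m\ge0$. Cauchy's estimate gives $m\le20qnR$. On any axis-parallel segment in $[-2R,2R]^3$, the slopes of $m$ therefore lie in $[-20qn,20qn]$, and there are at most $40qn$ breakpoints.

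For $0<s\le R$, we call $y\in[-R,R]^3$ \textit{good} if $m$ is affine on the three segments $[y-se_i,y+se_i]$. All but a fraction $120qns/R$ of the cube is good. At a good point, a maximizing exponent $a$ also maximizes at the six points $y\pm se_i$. This implies
\[
\Vert\Phi_b\Vert_1e^{b\cdot y}\le e^{-s\Vert b-a\Vert_\infty}\Vert\Phi_a\Vert_1e^{a\cdot y}\qquad\text{for all }b .
\]
For large $s$, the rank-one function $\tilde\Phi=z^{-a}\Phi/\Vert\Phi_a\Vert_1$ thus has norm at least $1/2$ and first derivatives of norm at most $ce^{-s}$ on $\TT_y$. The Levi form of $v$ equals that of $\log\Vert\tilde\Phi\Vert_F^2$, which is at most $\Vert\partial\tilde\Phi(\xi)\Vert_F^2/\Vert\tilde\Phi\Vert_F^2$. By \eqref{eq:levi}, we get $\Vert\dd\Pi\Vert_F\le ce^{-s}$ on $\TT_y$. We fix $s$ as a large absolute constant. Lemma~\ref{lem:near}, with any value of $\Pi$ on $\TT_y$ as $\Pi_0$, then shows that $\nu(y)$ is within $1/8$ of an integer.

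\textit{Step 4: The index.}
Let $R_0$ be a sufficiently large absolute multiple of $n^2(q^2+1)$. For every admissible $R\ge R_0$, more than half of the cube is good. By \eqref{eq:osc}, more than half of it satisfies $|\nu-\bar\nu_R|\le1/8$. Hence,
\begin{equation}\label{eq:quant}
\operatorname{dist}(\bar\nu_R,\ZZ)\le\tfrac14 .
\end{equation}
For a suitable $K$, the radius $R_0$ is admissible whenever $\LL(W)\le\varepsilon_{n,q}$. We define $\iota(W)$ as the integer closest to $\bar\nu_{R_0}$. Since $\bar\nu_{R_0}$ is continuous in $W$, so is $\iota$. If the last $q$ rows vanish, then $\nu\equiv\deg W$, which proves $(i)$.

To prove $(ii)$, let $\LL(W)=0$, so that every $R$ is admissible. Fix $y$ with rationally independent coordinates. As $t\to\infty$, every non-zero polynomial is dominated on $\TT_{ty}$ by a single one of its monomials. Applied to the vector of maximal minors of $W$, this shows that $\Pi$ restricted to $\TT_{ty}$ converges in $C^1$ to a constant $\Pi_0$. By Lemma~\ref{lem:near}, $\Pi_0W$ is a square polynomial matrix with non-zero determinant, and its degree on $\TT_{ty}$ differs from $\nu(ty)$ by $o(1)$.

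After a permutation of its rows, all leading principal minors of $\Pi_0W$ are non-zero polynomials. For large $t$ they have no zeros on $\TT_{ty}$. Gaussian elimination then factors the matrix into two smooth triangular ones, so its degree is zero. Thus $\nu(ty)\to0$ for almost every $y$. By \eqref{eq:osc}, the function $y\mapsto\nu(Ry)-\bar\nu_R$ tends to zero in $L^1([-1,1]^3)$, and we conclude that $\bar\nu_R\to0$. As $\bar\nu_R$ is continuous in $R$, \eqref{eq:quant} forces $\iota(W)=0$.
\end{proof}

\subsection{Nearly Parseval layers of degree one}

We now need layers below this threshold with non-zero index. We first build one with long filters from Daubechies' polynomials~\cite{daub}. Then we trade filter length for channels, reversing the interlacing construction in~\cite[Sec.~5.1]{haider}.

\begin{lemma}\label{lem:example}
For every odd $\ell\ge11$ there is an $F\in\PP_1^{8\ell\times8\ell}$ that is invertible on $\TT^3$ and satisfies $|\deg F|=1$ and $\LL(F)\le576\,\ell\,(4/5)^\ell$.
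\end{lemma}

\begin{proof}
The polynomial $\mu(t)=\sum_{k>\ell/2}\binom\ell kt^k(1-t)^{\ell-k}$ increases strictly from $0$ to $1$ on $[0,1]$, and $\mu(t)+\mu(1-t)=1$. Bounding it term by term for $t\le1/2$ gives
\[
\min(\mu(t),1-\mu(t))\le(4t(1-t))^{\ell/2},\qquad\mu(t)\le(4t)^{\ell/2}\qquad\text{on }[0,1].
\]
Write $z_3=e^{ix}$. By the Fej\'er--Riesz theorem, there are Laurent polynomials $a_1,a_2$ in $z_3$ with exponents in $[-\ell,\ell]$ such that $|a_1|^2=\mu(\cos^2x)$ and $|a_2|^2=\mu(\sin^2x)$. We define
\[
\chi_1=\mu\big(\tfrac{1+\cos x}2\big),\quad\chi_2=\mu\big(\tfrac{1+\sin x}2\big),\quad g_k=a_k\big(1+\chi_k(z_k-1)\big),\quad k=1,2.
\]
Let $\tilde g$ arise from $g=(g_1,g_2)$ by replacing $\chi_1,\chi_2$ with the indicator functions of $\{\cos x>0\}$ and $\{\sin x>0\}$. Since $a_k$ vanishes at the respective jumps, $\tilde g$ is a continuous map into $S^3\subset\CC^2$. It maps the region $0<x<\pi/2$ homeomorphically onto the set of points with two non-zero coordinates. Elsewhere it involves at most one of $z_1,z_2$, so the image of the rest is a null set. Hence, $\tilde g$ has Brouwer degree $\pm1$. Moreover,
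\[
|g_1-\tilde g_1|^2\le4\big(2|\cos x|\sin^2x\big)^\ell\le4(4/5)^\ell,
\]
and likewise for $g_2$. Thus $|g-\tilde g|\le\eta:=\sqrt8\,(4/5)^{\ell/2}<1$, and $g/|g|$ is homotopic to $\tilde g$. The matrix
\[
Y=z_3^{2\ell}\begin{pmatrix}g_1&-\bar g_2\\g_2&\bar g_1\end{pmatrix}\begin{pmatrix}1&0\\0&z_1z_2\end{pmatrix}
\]
therefore has $|\deg Y|=1$. From $Y^*Y=|g|^2I_2$ we get $\LL(Y)\le2(3\eta)^2$. With $b=4\ell$, it has the form $Y=\sum_{k=0}^bY_k(z_1,z_2)z_3^k$, where the $Y_k$ have degree at most one in each variable.

Let $\mathbf T(z_3)$ be the cyclic shift on $\CC^b$ with its corner entry replaced by $z_3$, and put $F=\sum_{k=0}^b\mathbf T(z_3)^k\otimes Y_k$. All entries of these powers are $0$, $1$, or $z_3$, so $F\in\PP_1^{2b\times2b}$. The eigenvalues of $\mathbf T(e^{ix})$ are the $b$-th roots of $e^{ix}$, and its eigenvectors are modulated Fourier vectors. This gives the alias decomposition
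\[
F=\Delta G\Delta^*,\qquad G=\bigoplus_{r=0}^{b-1}Y\big(z_1,z_2,e^{i(x+2\pi r)/b}\big),
\]
with a smooth unitary $\Delta$ that depends only on $x\in[0,2\pi]$. It follows that $F$ is invertible and $\LL(F)=b\,\LL(Y)$, which is the claimed bound. Finally,
\begin{align*}
\tr\big((F^{-1}\dd F)^3\big)={}&\tr\big((G^{-1}\dd G)^3\big)\\
&+3\tr\big(\Delta^*\dd\Delta\wedge\dd(\dd G\,G^{-1}+G^{-1}\dd G)\big).
\end{align*}
The last term integrates to zero over $z_1,z_2$ for each $x$. In the first term, the $b$ summands of $G$ cover the torus exactly once. Thus $\deg F=\deg Y$.
\end{proof}

\subsection{Spurious minima away from the square case}

Combining the index with this example gives our second main result.

\begin{theorem}\label{thm:rect}
There is an absolute constant $K_1$ such that the following holds for every complex 3D architecture with $L_K>d$ and
\[
C\ge K_1n^3(q^2+1),\qquad\text{where }q=|M-Cd^3| .
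\]
\begin{enumerate}[(i)]
\item The penalty has a spurious local minimizer $W$ with $0<\LL(W)\le e^{-C/100}$.
\item Every path in $\mathcal A$ from $W$ to a global minimizer contains a layer with $\LL\ge\varepsilon_{n,q}$. This level is independent of $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let first $M\ge N$. We take $F$ from Lemma~\ref{lem:example} for the largest odd $\ell\le C/16$, and let $W_0$ be $F\oplus I_{N-8\ell}$ followed by $q$ zero rows. Only the first $8\ell\le C$ columns are non-constant, so $W_0\in\mathcal A$. Since $\log(5/4)/16>1/100$, a large $K_1$ ensures that $\ell\geq11$ and
\[
\LL(W_0)\le e^{-C/100}<\varepsilon_{n,q}.
\]
Let $\mathcal U$ be the connected component of $W_0$ in $\{X\in\mathcal A:\LL(X)<\varepsilon_{n,q}\}$. It is open and bounded, and $\LL=\varepsilon_{n,q}$ on its boundary. Hence, $\LL$ attains its minimum over $\overline{\mathcal U}$ at some $W\in\mathcal U$, which is a local minimizer. By Prop.~\ref{prop:index}, the index equals $\deg F\ne0$ throughout $\mathcal U$, so $\LL$ has no zero in $\mathcal U$. This proves both claims.

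If $M<N$, we still have $8\ell\le C/2\le C-q\le M$. We start from $F^\top\oplus I_{M-8\ell}$ followed by $q$ zero columns, and apply the index to the transposed matrices.
\end{proof}

This obstruction is not tied to the Frobenius norm. For $M\ge N$ we have
\[
\LL/N\le\Vert S-I\Vert^2\le(2n+1)^3\LL .
\]
For fixed $L_K,d,q$ and large $C$, the spectral objective $\Vert S-I\Vert$ is thus smaller at $W_0$ than anywhere on the boundary of $\mathcal U$, and it has a spurious local minimum as well.

\section{Discussion and Outlook}\label{sec:end}

Theorem~\ref{thm:square} decides for every square architecture in dimension at least two whether the orthogonality penalty has spurious local minima. It shows that failures of the kind observed in~\cite{achour} are built into the objective. Two effects combine: winding numbers prevent the zeros of the polyphase determinant from disappearing on their own, and the short kernel makes it costly to bring them together. Theorem~\ref{thm:rect} adds a second mechanism, which produces minima that are nearly Parseval stable and survive the addition of many channels.

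Some questions remain. First, Corollary~\ref{cor:train} gives a positive probability of failure, but does not estimate it, and we do not claim that the $W_j$ exhaust the minima found in experiments. Second, we made no attempt to optimize $K_1$, so Theorem~\ref{thm:rect} is a statement about wide layers. Third, that theorem needs complex kernels. For real ones, the symmetry $W(\bar z)=\overline{W(z)}$ reverses the orientation of $\TT^3$ and forces the degree to vanish. We have not determined whether rectangular 2D layers, or real rectangular 3D layers, can have spurious minima.

\end{document}
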